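# Exact reachability and Casimirs of differential operator Dirac structures under a bracket rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential operator Dirac structure with state-dependent coefficients restricts the motion of the state to $\partial_t x=J[x]\ell$, where $J[x]$ is a differential operator. The corresponding vector fields may lose derivatives and need not have flows. It is shown that the Chow–Rashevskii theorem nevertheless holds in exact form. If the Lie brackets of $J$ generate the identity operator, then on a torus of any dimension, and with any differential drift term, every continuous path of smooth states can be approximated by a trajectory with the same initial and final state. The input is smooth in space and integrable in time. On an interval, if the brackets have constant finite corank $r$ on a convex set of jets, then $r$ boundary variables form a Lie algebra and drive a group-valued balance law for a holonomy. The sets reachable without action at the boundary are exactly the path components of the level sets of this holonomy, so that locally every Casimir is a function of it. With free boundary variables the obstruction disappears. The Jacobi identity is not assumed.

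## 1. Introduction

The Dirac structure of a port-Hamiltonian system determines which motions are possible, whatever the Hamiltonian may be. Quantities conserved by all these motions are called Casimirs, and control by interconnection is based on them. In finite dimensions they are governed by the Lie brackets of the admissible flows. The theorem of Chow (1939) and Rashevskii (1938) shows that, under a constant rank condition, they are locally the only obstruction to moving from one state to another. For the relation with integrability of Dirac structures see Dalsmo and van der Schaft (1998).

Dirac structures with boundary variables go back to van der Schaft and Maschke (2002) and Le Gorrec et al. (2005). Van der Schaft and Maschke (2021) defined them by pairs of constant coefficient differential operators. They observed that the boundary variables are the state of a linear system in the *spatial* variable, driven by the flow. Related constructions for implicitly defined energy are given in Maschke and van der Schaft (2023) and Bendimerad-Hohl et al. (2024). For nonlinear models one can test whether a given integral functional is a Casimir, see e.g. Schöberl and Siuka (2013). Such a test does not decide whether other invariants exist, or which states can be reached.

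The obstacle is that the classical proof composes flows of vector fields, while here each vector field is a partial differential equation that may be ill-posed. The general infinite-dimensional theorems of Dubnikov and Samborskii (1980) and Khajeh Salehani and Markina (2014) use flows and give dense reachable sets. Exact results are known for diffeomorphism groups, where the flows come from ordinary differential equations (Agrachev and Caponigro, 2009; Arguillère and Trélat, 2017). They are also known when the linearization along a suitable trajectory has a differential right inverse (Gromov, 1986; Alabau-Boussouira et al., 2017).

The present paper proves exact reachability from a bracket condition alone, for operators of any order and in any spatial dimension (Theorem 4). On an interval it then treats brackets of constant finite corank. The spatial state equation for the boundary variables becomes a zero curvature equation, whose holonomy describes the reachable sets and, locally, all Casimirs (Theorem 8). Descriptions by monodromy are classical for particular Poisson structures, see Lazutkin and Pankratova (1975) and Ovsienko and Khesin (1990). Theorem 8 needs neither the Jacobi identity nor nondegeneracy of the operator itself.

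## 2. Recall of differential functions and their brackets

We use the formal calculus of variations, see Olver (1993) and Dorfman (1993). The spatial variable $z$ ranges over $\mathbb R^d$ or the torus $\mathbb T^d$, and $x(z)\in\mathbb R^m$. Fix an open set $U$ of jets of some finite order. A *differential function* $g[x]$ is a smooth function of $z$ and finitely many derivatives of $x$, defined whenever the jet of $x$ lies in $U$. These functions form an algebra $\mathcal A$. *Operators* are linear differential operators with coefficients in $\mathcal A$. A star denotes the formal adjoint, and $g'$ is the linearization of $g$. For $d=1$ the total derivative is written $D$.

A vector field $X\in\mathcal A^m$ acts on $\mathcal A$ by the derivation $Xg=g'X$, which commutes with total derivatives. The Lie bracket is $[X,Y]=Y'X-X'Y$. As formal power series in $\eta$ one has $g[e^{\eta X}x]=e^{\eta X}g$. Hence formal flows obey the usual composition and commutator formulas.

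Let $J$ be an operator with $m$ rows. For a list $w=(a_1,\dots,a_{j-1})$ of smooth vector functions of $z$, define the *bracket operator of length $j$* by
$$
J_wc=[Ja_1,[Ja_2,\dots,[Ja_{j-1},Jc]\dots]]. \tag{1}
$$
The empty list gives $J$. Let $\mathcal J$ be the set of finite sums $\sum J_wR_w$, where the $R_w$ are column operators.

On $\mathbb R$ the set $\mathcal J$ is closed under brackets in the following sense. Let $P,\bar P\in\mathcal J$, and let $a,c$ be scalar functions of $z$. By the product rule there is a finite expansion
$$
[Pa,\bar Pc]=\sum_k P_k\big(a^{(k)}c\big) \tag{2}
$$
with column operators $P_k$ independent of $a$ and $c$. Taking $a=1,z,z^2,\dots$ in turn shows that all $P_k$ lie in $\mathcal J$ if and only if the operator $c\mapsto[Pa,\bar Pc]$ does for every $a$.

For columns $P,\bar P$ of bracket operators the latter follows from the Jacobi identity for vector fields. For such columns and scalar operators $R,\bar R$, put $X=PRa$ and $\bar X=\bar P\bar Rc$. Then
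$$
[X,\bar X]=\sum_kP_k\big(D^k(Ra)\,\bar Rc\big)+\bar P\big(X(\bar Rc)\big)-P\big(\bar X(Ra)\big).
$$
For fixed $a$ each term, as an operator on $c$, lies in $\mathcal J$. This proves:

**Proposition 1.** *On $\mathbb R$, for all $P,\bar P\in\mathcal J$ the operators $P_k$ in (2) belong to $\mathcal J$.*

## 3. State-modulated differential operator Dirac structures

Let $F,E$ be $m\times m$ operators with $FE^*+EF^*=0$. Assume that there are operators $M_1,M_2$ with $M_1E^*+M_2F^*=I$ such that $\begin{bmatrix}F&E\\ M_1&M_2\end{bmatrix}$ has an inverse differential operator. For constant coefficients and $d=1$ these are the two conditions of van der Schaft and Maschke (2021). They give
$$
Ff+Ee=0\iff f=E^*\ell,\quad e=F^*\ell\ \text{ for some }\ell, \tag{3}
$$
namely for $\ell=M_1f+M_2e$. By integration by parts, the kernel on the left is the orthogonal companion of the image on the right. So for each fixed state the compactly supported solutions form a Dirac structure.

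Identify the flow with $\partial_tx$ (the customary minus sign plays no role) and put $J=E^*$. The admissible motions are then the solutions, with $V=0$, of
$$
\partial_tx=V[x]+J[x]\ell . \tag{4}
$$
From now on $J$ may be any operator with $m$ rows, and $V\in\mathcal A^m$ is a drift. Thus (4) also covers port-Hamiltonian systems with a fixed Hamiltonian and a distributed input $\ell$.

Let $\Omega$ be the torus or a closed box, and let $\|\cdot\|_k$ be the norm of $C^k(\Omega)$. We use the following terms.

- A *profile* is a smooth function $x:\Omega\to\mathbb R^m$ with jets in $U$.
- A *path* is a family of profiles $\gamma(t)$, $0\le t\le T$, that is continuous in every $C^k$.
- A *trajectory* is a path that satisfies the integrated form of (4), with an input $\ell$ lying in $L^1(0,T;C^k)$ for every $k$.
- A path $\gamma$ *can be tracked* if for all $k$ and $\epsilon>0$ there is a trajectory with
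$$
x(0)=\gamma(0),\qquad x(T)=\gamma(T),\qquad \sup_t\|x(t)-\gamma(t)\|_k\le\epsilon .
$$

On a box, a path is *internal* if $\gamma(t)-\gamma(0)$ is supported in a fixed compact subset of the interior. An *internal motion* is a trajectory with $V=0$ whose input has such a support. A *Casimir* is any function of the profile that is constant along internal motions. No regularity or locality is required of it.

## 4. Reachability in arbitrary spatial dimension

Trajectories will be obtained as limits of finite chains of approximate flows. As in Nash (1956), the loss of derivatives is compensated by smoothing. As in Källén (1978), the error is reduced to high order between two smoothings.

### 4.1 A splitting condition

If $\Omega$ is a box, let $\Lambda$ be a closed box in its interior, and let $\Lambda_\rho$ be $\Lambda$ enlarged by $\rho$ on every side. Fix $\rho_0>0$ such that $\Lambda_{\rho_0}$ lies in the interior of $\Omega$. On the torus put $\Lambda=\Lambda_\rho=\Omega$ and $\rho_0=1$.

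For a large integer $\mu$ we write
$$
u=O(\theta)\quad\text{if}\quad \|u\|_k\le C_k\,\theta\,\mu^k\ \text{ for all }k\ge0 .
$$
For numbers and constant vectors this is the usual notation. Constants may depend on the fixed data, on the integers $K,Q$ below, and on the constants in the hypotheses. They never depend on $\mu$, and $\mu$ is taken large in terms of them.

Fix a profile $\bar x$, integers $p,q,s\ge1$, and $0<\delta\le\frac14$. Assume that $V[x]$ and $J[x]\ell$ involve at most $q$ derivatives of $x$ and $\ell$. Assume also that the $q$-jets of the ball $\mathcal U=\{x\in C^q:\|x-\bar x\|_q<4\delta\}$ stay in a compact subset of the domain of the coefficients. Call a profile *moderate* if
$$
\|x-\bar x\|_q\le3\delta,\qquad \|x\|_{q+k}\le C_k\mu^k\quad(k\ge0).
$$

**Condition (S) at $\bar x$.** There are finitely many bracket operators $J_w$ of length at most $s$, a $C^2$ map $h:\mathcal U\to\mathbb R^r$ with bounded first and second derivatives, and smooth functions $\phi=(\phi_1,\dots,\phi_r)$ supported in $\Lambda$, with the following properties.

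- **(S1)** For profiles $x\in\mathcal U$, the function $V[x]$ is supported in $\Lambda$. The differential $dh[x]$ annihilates $V[x]$ and every $J[x]a$ with $a$ supported in $\Lambda_{\rho_0}$.
- **(S2)** $|dh[x]\phi-I|\le\frac12$ on $\mathcal U$.
- **(S3)** Let $x$ be moderate, let $y=O(\theta)$ be supported in $\Lambda_\rho$ with $\rho\le\rho_0$, and let $dh[x]y=0$. Then $y=\sum J_w[x]c_w$ with $c_w=O(\mu^p\theta)$ supported in $\Lambda_\rho$.

The case $r=0$, in which there is no $h$, is allowed. We assume (S) until the end of Subsection 4.4. We also fix an integer $k_0\ge0$ and put
$$
\kappa=\mu^{2q},\qquad K_0=20(qs+p+k_0).
$$

### 4.2 Truncated flows

A *step* $\sigma=(\tau,a)$ consists of a real number and a smooth function supported in $\Lambda_{\rho_0}$. Define
$$
X_\sigma=\tau V+Ja,\qquad \Phi^Q_\sigma x=\sum_{i=0}^Q\frac1{i!}X_\sigma^ix .
$$
Fix $Q\ge s$ and write $\Phi_\sigma=\Phi^Q_\sigma$. Let $x$ be moderate, and consider steps that are $O(\varepsilon)$, where $\eta:=\kappa\varepsilon\le\mu^{-1}$.

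Use the variable $\zeta=\mu z$, and write nearby profiles as $x+\mu^{-q}u$. In this variable $O(\theta)$ means a bound $C_k\theta$ in every $C^k$. The field $X_\sigma$ becomes $\dot u=\eta\tilde X[u]$. Here $\tilde X$ is a smooth function of $\zeta$ and of the $q$-jet of $u$, defined for jets in a fixed neighbourhood of zero, and all its derivatives are bounded independently of $\mu$.

Keep $\tilde X$ fixed and regard $\eta$ as a parameter. A fixed number of truncated flows, composed and applied to $u=0$, then depends smoothly on small $\eta$, with uniform bounds in every $C^k$. By Taylor's formula in $\eta$, each identity between formal flows therefore holds with the corresponding remainder. This gives (a)–(c) below, and the mean value theorem gives (e).

In the same way, $x(t)=\Phi_{t\sigma}x$ satisfies $\dot x=X_\sigma[x]+O(\mu^{-q}\eta^{Q+1})$ for $0\le t\le1$. The remainder has $C^q$ norm at most $C\eta^{Q+1}$, so (S1) gives (d).

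**Proposition 2.** *For moderate $x$ and steps that are $O(\varepsilon)$, with $\eta=\kappa\varepsilon\le\mu^{-1}$, the following hold.*

*(a) $X_\sigma^ix=O(\mu^{-q}\eta^i)$ for $i\ge1$. The same bound holds for a bracket of $i$ fields.*

*(b) $\Phi_{t'\sigma}\Phi_{t\sigma}x=\Phi_{(t+t')\sigma}x+O(\eta^{Q+1})$, uniformly for $t,t'\in[0,1]$.*

*(c) For $j\le s$, an iterated commutator of the maps $\Phi_{\pm\sigma_1},\dots,\Phi_{\pm\sigma_j}$ sends $x$ to*
$$
x+[X_{\sigma_1},[\dots,[X_{\sigma_{j-1}},X_{\sigma_j}]\dots]][x]+O(\eta^{j+1}).
$$

*(d) $h(\Phi_\sigma x)=h(x)+O(\eta^{Q+1})$.*

*(e) Let $\kappa\theta\le\mu^{-1}$. Changing $x$ and $\sigma$ by $O(\theta)$ changes $\Phi_\sigma x$ by $O(\kappa\theta)$. Changing $x$ by $O(\theta)$ changes a bracket of $j$ fields by $O(\eta^j\theta)$.*

### 4.3 Closing a gap

Let $K\ge K_0$ and $Q>4sK$ be integers. Let $x,\hat x$ be moderate, with $\|x-\bar x\|_q\le\frac52\delta$, and suppose that
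$$
\hat x-x=O(\mu^{-4sK}),\qquad h(\hat x)-h(x)=O(\mu^{-Q}),\qquad \operatorname{supp}(\hat x-x)\subset\Lambda_\rho, \tag{5}
$$
where $\rho\le\rho_0/2$. We show that *a bounded number of steps $(0,a)=O(\mu^{-3K})$, supported in $\Lambda_{\rho+Q/\mu}$, carry $x$ to $\hat x+O(\mu^{-Q})$.*

Suppose that the current gap is $y=\hat x-x=O(\theta)$, with $\mu^{1-Q}\le\theta\le\mu^{-4sK}$. Taylor's formula for $h$ gives
$$
dh[x]y=O(\kappa\theta^2+\mu^{-Q})=O(\theta/\mu).
$$
By (S2) and (S3),
$$
y=\phi\lambda+\sum_wJ_w[x]c_w,\qquad \lambda=O(\theta/\mu),\quad c_w=O(\mu^p\theta).
$$
Choose a cutoff $\chi=O(1)$ that equals one near $\Lambda_\rho$ and is supported in $\Lambda_{\rho+1/\mu}$. For $w=(a_1,\dots,a_{j-1})$ put $\varepsilon=(\mu^p\theta)^{1/j}$, so that $\varepsilon\le\mu^{-3K}$. Use the steps with $\tau=0$ and functions
$$
\varepsilon\chi a_1,\ \dots,\ \varepsilon\chi a_{j-1},\ \varepsilon^{1-j}c_w .
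$$
They are $O(\varepsilon)$. Their bracket is $J_wc_w$, since $\chi=1$ near the support of $c_w$. By Proposition 2(c) their commutator produces this displacement, with an error of order
$$
(\kappa\varepsilon)^{j+1}=\kappa^{j+1}\mu^p\theta\varepsilon\le\theta/\mu .
$$

Apply these commutators one after another. Each moves the base point by $O(\kappa^s\mu^p\theta)$. By (e), this changes the later brackets by $O((\kappa^s\mu^p\theta)^2)=O(\theta/\mu)$. Thus the new gap is $O(\theta/\mu)$, and it is supported in $\Lambda_{\rho+1/\mu}$. By (d) the condition on $h$ in (5) persists. By (a) all intermediate profiles are $x+O(\mu^{q-3K})$, so they remain moderate. At most $Q$ repetitions prove the assertion.

### 4.4 Refinement of chains

Let $\varphi$ be a real Schwartz function whose Fourier transform equals one near the origin, and put $\varphi_\mu(z)=\mu^d\varphi(\mu z)$. For $u$ supported in $\Lambda_\rho$ put $S_\mu u=\chi\,(\varphi_\mu*u)$, with $\chi$ as above. Then
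$$
\|S_\mu u\|_k\le c_k\mu^{k-l}\|u\|_l\quad(l\le k),\qquad
\|S_\mu u-u\|_k\le c_l\mu^{k-l}\|u\|_l\quad(k\le l). \tag{6}
$$
Without $\chi$ these are the standard convolution estimates. The terms containing derivatives of $\chi$ obey them too, because $\varphi_\mu*u=\varphi_\mu*u-u$ on their support.

Let $\mathcal K$ be a set of profiles that is bounded in every $C^k$. Enlarge the $c_k$ so that they bound its diameters. Consider $x_-,x_+\in\mathcal K$ with
$$
\|x_\pm-\bar x\|_q\le\delta,\qquad \operatorname{supp}(x_+-x_-)\subset\Lambda,\qquad h(x_+)=h(x_-), \tag{7}
$$
and a time $\tau>0$. A *$(\mu,K)$-chain* consists of profiles $x_0=x_-,x_1,\dots,x_M=x_+$, called vertices, and steps $\sigma_i=(\tau_i,a_i)$ with $\tau_i>0$ and $\sum\tau_i=\tau$. With $N=8sK$ we require:

- **(C1)** $M\le\mu^{K+2}$.
- **(C2)** $\tau_i\le\mu^{-K}$, and for all $k$, $\|a_i\|_k\le c_k\mu^{k-K}$ and $\|x_i-x_-\|_{q+k}\le c_{q+k}\mu^k$.
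- **(C3)** $\|x_i-\Phi^N_{\sigma_i}x_{i-1}\|_0\le\mu^{-N}$ and $|h(x_i)-h(x_-)|\le\mu^{-N}$.
- **(C4)** $\|x_i-x_-\|_q\le\delta$, and all $a_i$ and $x_i-x_-$ are supported in some $\Lambda_\rho$ with $\rho\le\rho_0/2$.

The constants in (C2) are fixed once and for all. Consequently the constants below depend on $K$, but not on the chain or on how it was obtained.

Let $K\ge K_0$ and $K'\in\{K,K+1\}$. Put $N'=8sK'$ and $Q=2N'+2q+1$. We refine a $(\mu,K)$-chain in four stages. The *defect* of a step is the difference between its final vertex and the truncated flow of its initial vertex.

*Projection.* By (S2) and the contraction principle, we can add $\phi\lambda_i$ with $|\lambda_i|\le2\mu^{-N}$ to the interior vertices so that $h(x_i)=h(x_-)$ exactly. The original defects $y$ are $O(1)$ and satisfy (C3). By the interpolation inequality $\|y\|_k^2\le C\|y\|_0\|y\|_{2k}$ they are therefore $O(\mu^{-4sK})$. By Proposition 2(a),(e), this remains true after the projection and with $\Phi=\Phi^Q$ in place of $\Phi^N$.

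*Subdivision.* Put $n=\mu^{2K'-K+1}$. Replace $\sigma_i$ by $n$ steps $\sigma_i/n$, with vertices $\Phi_{(j/n)\sigma_i}x_{i-1}$, $0\le j\le n$. By (b) and (d), all defects and all errors in $h$ are $O(\mu^{-Q})$, uniformly in $j$.

*Closing.* Join $\Phi_{\sigma_i}x_{i-1}$ to $x_i$ by the steps of Subsection 4.3, followed by a zero step ending at $x_i$. Again all defects and errors in $h$ are $O(\mu^{-Q})$.

*Timing and smoothing.* Multiply the durations of the $n$ subdivided steps by $1-\mu^{-Q}$, and share the remaining time $\mu^{-Q}\tau_i$ equally among the closing steps. Then replace each function $a$ by $S_{\mu^2}a$, and each interior vertex $x$ by $x_-+S_{\mu^2}(x-x_-)$. If $u=O(1)$, then (6) with $l=k+Q$ gives $S_{\mu^2}u-u=O(\mu^{-Q})$. So all these changes are $O(\mu^{-Q})$. By (e), the defects and the errors in $h$ are now $O(\mu^{-2N'-1})$.

We check (C1)–(C3) for the pair $(\mu^2,K')$. The number of steps is at most $M(n+C)\le\mu^{2K'+4}$, which is (C1). Before smoothing, all steps are $O(\mu^{-2K'-1})$ and all vertices satisfy $\|x-x_-\|_q\le1$. Hence the first estimate in (6) gives (C2), with the same constants $c_k$ as before. Finally $\kappa\mu^{-2K'-1}\le\mu^{-2}$, so replacing $\Phi^Q$ by $\Phi^{N'}$ costs $O(\mu^{-2N'-2})$. This gives (C3). Supports have grown by at most $(Q+1)/\mu\le\mu^{-1/2}$.

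To a chain associate the times $t_i=\tau_1+\dots+\tau_i$ and the step functions
$$
x(t)=x_{i-1},\qquad \ell(t)=a_i/\tau_i\qquad(t_{i-1}\le t<t_i),
$$
with $x(\tau)=x_+$. Every new vertex arising from the $i$-th old step is $x_{i-1}+O(\mu^{q-K})$. On that step the change of $\ell$ in $L^1(C^k)$, before smoothing, is at most $2\mu^{-Q}\|a_i\|_k+C\mu^{k-3K}$. Smoothing adds at most $C\mu^{k-Q}$ for each new step. Summing with (C1), we obtain for $k\le K/2$
$$
\sup_t\|x^{\rm new}(t)-x(t)\|_k\le\mu^{-1},\qquad
\int_0^\tau\|\ell^{\rm new}-\ell\|_k\,dt\le\mu^{-1}. \tag{8}
$$
Furthermore, (C3) and (a) give $\|x_i-x_{i-1}-X_{\sigma_i}[x_{i-1}]\|_0\le C\mu^{4q-2K}$. There are at most $\mu^{K+2}$ steps, and an incomplete step contributes at most $C\mu^{q-K}$. Therefore
$$
\Big\|x(t)-x_--\int_0^t\big(V[x]+J[x]\ell\big)\,dt'\Big\|_0\le\mu^{-1}\qquad(0\le t\le\tau). \tag{9}
$$
All of this holds, for both choices of $K'$, as soon as $\mu$ is at least some threshold $\mu_*(K)$.

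Now let $\epsilon>0$. Choose $\mu_0\ge\mu_*(K_0)$ so large that the sequence $\mu_{j+1}=\mu_j^2$ satisfies
$$
\sum_j\mu_j^{-1/2}\le\min(\epsilon,\delta,\rho_0/2).
$$
Put $K_{j+1}=K_j+1$ if $\mu_{j+1}\ge\mu_*(K_j+1)$, and $K_{j+1}=K_j$ otherwise. Then $\mu_j\ge\mu_*(K_j)$ for all $j$, and $K_j\to\infty$.

If $\tau$ and $\|x_+-x_-\|_0$ are small enough, the single step $(\tau,0)$ is a $(\mu_0,K_0)$-chain. Here (C4) follows by interpolation in the bounded set $\mathcal K$. By (8) and the bound on the supports, (C4) persists under all refinements.

Since $K_j\to\infty$, (8) shows that for every $k$ the states converge uniformly in $C^k$ and the inputs converge in $L^1(C^k)$. By (9) the limit satisfies the integrated form of (4). In particular it is continuous in every $C^k$. We have proved:

**Proposition 3.** *Assume (S) at $\bar x$. For every set of profiles $\mathcal K$ bounded in all $C^k$, and all $k_0$ and $\epsilon>0$, there is $\tau_0>0$ with the following property. If $x_\pm\in\mathcal K$ satisfy (7) and $\|x_+-x_-\|_0\le\tau_0$, then for every $0<\tau\le\tau_0$ there is a trajectory from $x_-$ to $x_+$ in time $\tau$. Its input is supported in $\Lambda_{\rho_0}$, and $\|x(t)-x_-\|_{k_0}\le\epsilon$ for all $t$.*

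### 4.5 Bracket generating operators

Call $J$ *bracket generating along* a profile $\bar x$ if for each $z_0\in\Omega$ there is a finite identity
$$
\sum_wJ_wR_w=I, \tag{10}
$$
valid near the jet of $\bar x$ at $z_0$, of some finite order. The coefficients of the operators $R_w$ need only be defined there.

Compose finitely many such identities on the right with a partition of unity in $z$. This gives (10) on all of $\Omega$, for all profiles in a $C^q$ ball around $\bar x$, with $q$ large. Then (S3) holds with $r=0$ and $c_w=R_w[x]y$.

A path is compact in every $C^k$, so it is covered by finitely many of the corresponding $\delta$-balls. Divide $[0,T]$ into sufficiently short intervals, apply Proposition 3 on each, and concatenate.

**Theorem 4.** *Let $J$ be bracket generating along every profile of a path $\gamma$.*

*(i) On the torus $\mathbb T^d$, the path $\gamma$ can be tracked, for any drift $V\in\mathcal A^m$.*

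*(ii) On a box in $\mathbb R^d$, if $\gamma$ is internal, then it can be tracked by internal motions.*

No well-posedness of (4) is assumed, and no uniqueness for a given input is asserted. Where uniqueness holds, part (i) is exact controllability in the usual sense, in any prescribed time.

**Example 5.** On the circle let $J[x]\ell=\ell\,Hx_z$, with a scalar input $\ell$ and a constant invertible matrix $H$. Then
$$
[aHx_z,\;cH^jx_z]=(\Gamma_ac)\,H^{j+1}x_z,\qquad \Gamma_ac:=a_zc-ac_z .
$$
Hence $J_w=H^jx_z\,\Gamma_{a_1}\cdots\Gamma_{a_{j-1}}$. In a local coordinate, $\Gamma_z-\Gamma_1\circ z=2$. Using this identity repeatedly, we find that locally all $H^jx_z$, $j\ge1$, belong to $\mathcal J$. So $J$ is bracket generating wherever the pair $(H,x_z)$ satisfies the Kalman rank condition.

For $m=2$ and $H$ the rotation over a right angle, this is the Dirac structure of the ideal constraint $x_z^\top f=0$ on immersed plane curves. The field with $a=1$ is the Cauchy–Riemann equation, which has no flow on smooth curves. Nevertheless any two regularly homotopic parametrized closed curves are joined by a purely normal motion.

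## 5. Reachability and Casimirs over a bounded interval

Now let $\Omega=[\alpha,\beta]\subset\mathbb R$, and let $U$ be convex. We say that the brackets of $J$ have *constant finite corank $r$* if there is an $m\times r$ operator $Y$ such that every column operator $P$ with $m$ rows has a unique decomposition
$$
P=Y\circ v+P_0,\qquad v\in\mathcal A^r,\quad P_0\in\mathcal J . \tag{11}
$$
This is assumed throughout the section. It is a condition on $\mathcal J$ only, and $J$ itself may have fewer columns than rows.

### 5.1 The spatial state equation

Write $v=\pi(P)$ in (11). Define, column by column,
$$
A=\pi(Y\circ D),\qquad B=\pi(I),\qquad \nabla=D-A .
$$
We have $\pi(P\circ g)=\pi(P)g$ for $g\in\mathcal A$, and $\pi(P\circ D)=A\pi(P)-D(\pi(P))$. The remainder $v\in\mathcal A^r$ in the division $BP=\nabla\circ W+v$ obeys the same two rules, and it equals $B$ for $P=I$. Hence it equals $\pi(P)$. Consequently
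$$
P\in\mathcal J\iff BP=\nabla W\ \text{ for some operator }W, \tag{12}
$$
and, for some operator $W_0$,
$$
BY=I+\nabla W_0,\qquad\text{and the columns of } I-YB \text{ and } Y\nabla\text{ lie in }\mathcal J . \tag{13}
$$
In particular $BJ=\nabla W$. So every admissible flow $f=J\ell$ comes with a vector $b=W\ell$ of *boundary variables*, satisfying
$$
Db=Ab+Bf. \tag{14}
$$
Conversely, by (13) there are fixed operators $R_w,\bar R_w$ such that every solution of (14) satisfies
$$
f=(I-YB)f+Y\nabla b=\sum_wJ_w\big(R_wf+\bar R_wb\big). \tag{15}
$$
Also by (13), the operator
$$
\Pi(f,b)=(f,b)+(Y,W_0)(\nabla b-Bf)
$$
maps arbitrary pairs of functions to solutions of (14), and it leaves solutions fixed. By (12), the columns of its $f$-component lie in $\mathcal J$.

**Remark 6.** The corank condition holds in the following cases.

(i) If $J$ is square with constant coefficients and $\det J(s)\not\equiv0$, all brackets vanish. The Smith form gives $r=\deg\det J$.

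(ii) If $J$ is a Hamiltonian operator of order $n$ with invertible leading coefficient, its brackets factor through $J$ (Dorfman, 1993). Division by $J$ gives $r=mn$.

(iii) Let $J$ have analytic coefficients, and suppose that $J$, or some analytic combination of its brackets, is square of order $n$ with invertible leading coefficient. As in (2), polynomial lists $w$ suffice to generate $\mathcal J$. Over the fraction field of the analytic differential functions, the quotient by $\mathcal J$ has a dimension $r\le mn$, and a basis $Y$ yields (12) and (13). The data $Y,A,B$ and the identities (13) involve finitely many denominators. Away from their zeros, (13) and the divisibility of all $BJ_w$ by $\nabla$ imply (11). So the condition holds near every jet in an open dense set.

### 5.2 The Lie algebra of boundary variables

We show that (14) is a zero curvature equation. Finite-dimensional Lie algebras are attached to elliptic Lie algebroids on jet spaces in Beilinson and Drinfeld (2004). Below we first construct a transitive Lie algebroid from (14). We then trivialize it, cf. Mackenzie (2005), by the Euler vector field method of Bursztyn et al. (2019).

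Consider alternating multilinear expressions in solutions $(f,b)$ of (14), with coefficients in $\mathcal A$. At a point, $b$ and the derivatives of $f$ are free. These *forms* therefore make up the exterior algebra with generators $\delta x^{(i)}$, standing for $D^if$, and $\omega$, standing for $b$. The total derivative acts on it, with
$$
D\omega=A\omega+B\,\delta x .
$$
For $g\in\mathcal A$ let $\delta g$ be the form $f\mapsto g'f$.

The operator $\nabla$ is injective on vectors of forms of positive degree. To see this, substitute $\Pi u_i$ for the arguments, with free functions $u_i$. The highest derivative of $u_1$ that occurs produces under $D$ a term that cannot cancel. So a form killed by $\nabla$ vanishes on the image of $\Pi$, which is the set of all solutions.

Let $X_i=f_i$ and $b_i$ be the components of $\Pi u_i$, $i=1,2$, where the $u_i$ depend only on $z$. Apply $X_1$ to the equation (14) for $(f_2,b_2)$, and antisymmetrize. This gives
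$$
\nabla(X_1b_2-X_2b_1)-B[X_1,X_2]=\Xi(\Pi u_1,\Pi u_2),\qquad \Xi:=\delta A\wedge\omega+\delta B\wedge\delta x .
$$
By Proposition 1 and (12), the left side is $\nabla$ applied to a bidifferential operator in $u_1,u_2$. Antisymmetrize that operator and restrict it to solutions. We obtain a vector $\Theta$ of two-forms with $\nabla\Theta=\Xi$.

Define an antiderivation by
$$
dg=\delta g,\qquad d\,\delta x^{(i)}=0,\qquad d\omega=\Theta .
$$
The identity $\nabla\Theta=\Xi$ says that $d$ commutes with $D$. Then $\nabla d^2\omega=0$, and so $d^2=0$.

Adjoin $dz$ and put $\mathbf d=d+dz\wedge D$. Again $\mathbf d^2=0$. On forms not containing $\omega$, this is the ordinary exterior derivative on jet space, with $\mathbf dx^{(i)}=\delta x^{(i)}+x^{(i+1)}dz$. Since $\mathbf d\omega$ involves finitely many jet variables, we may work on a convex finite-dimensional jet domain. Take coordinates $\xi$ centred at one of its points.

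Let $\iota$ be contraction with the Euler field $\xi\cdot\partial_\xi$, extended by $\iota\omega=0$. The derivation $\mathcal L=\mathbf d\iota+\iota\mathbf d$ commutes with $\mathbf d$. We have $\mathcal L\omega=\Delta\omega+\nu$, where the matrix function $\Delta$ and the vector of ordinary one-forms $\nu$ vanish at $\xi=0$. Define a matrix function $\Psi$ and a vector of one-forms $\vartheta$ by
$$
\frac d{dt}\Psi(t\xi)=-\Psi(t\xi)\frac{\Delta(t\xi)}t,\quad\Psi(0)=I,\qquad
\vartheta=-\int_0^1m_t^*(\Psi\nu)\,\frac{dt}t,
$$
where $m_t(\xi)=t\xi$. Both are smooth, $\Psi$ is invertible, and $\tilde\omega=\Psi\omega+\vartheta$ satisfies $\mathcal L\tilde\omega=0$.

Expand $\mathbf d\tilde\omega$ as a polynomial in $\tilde\omega$. Since $\mathcal L\mathbf d\tilde\omega=0$, its coefficients are ordinary forms invariant under dilation. Such forms are constant in degree zero and vanish in positive degree. Thus
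$$
\mathbf d\tilde\omega+\tfrac12[\tilde\omega,\tilde\omega]=0 \tag{16}
$$
for a constant skew bracket on $\mathbb R^r$. By $\mathbf d^2=0$ this bracket satisfies the Jacobi identity, and so it defines a Lie algebra $\mathfrak g$.

Write $\vartheta=C\,\delta x+L\,dz$, with an operator $C$ and $L\in\mathcal A^r$. The terms of (16) containing $dz$ say that $\tilde b=\Psi b+Cf$ satisfies
$$
D\tilde b+[L,\tilde b]=L'f. \tag{17}
$$
For given $f$, the solutions of (14) and of (17) both form affine spaces of dimension $r$. So the two equations are equivalent.

Let $G$ be the simply connected Lie group of $\mathfrak g$, for which we use matrix notation. Define the *holonomy* of a profile by
$$
h(x)=g(\beta),\qquad \frac{dg}{dz}=-L[x]\,g,\quad g(\alpha)=1. \tag{18}
$$
For $q$ large it is a smooth function on an open subset of $C^q$. If $x$ is varied in the direction $f$ and $\dot g$ is the resulting variation of $g$, then $-\dot gg^{-1}$ is the solution of (17) that vanishes at $\alpha$. The homogeneous solutions of (17) are $g\,\tilde b(\alpha)g^{-1}$. We conclude:

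**Proposition 7.** *If the brackets of $J$ have constant finite corank $r$ on a convex set $U$, then (14) is equivalent to (17), for a Lie algebra $\mathfrak g$ of dimension $r$. For every solution of (17),*
$$
dh[x]f=h\,\tilde b(\alpha)-\tilde b(\beta)\,h . \tag{19}
$$

With $f=\partial_tx$, this is a balance law with values in $G$. Along admissible motions the holonomy changes only through the boundary variables.

### 5.3 Reachable sets

We verify (S) at an arbitrary profile $\bar x$, with $V=0$. Let $\Lambda\subset(\alpha,\beta)$ be a compact interval of positive length, and read $h$ in a chart of $G$. Take $q$ so large that all coefficients in (14), (15) and (17) depend on the $q$-jet only. Take $\delta$ so small that the first two derivatives of $h$ are bounded on $\mathcal U$.

Condition (S1) follows from (19), because $b=Wa$ and $f=Ja$ vanish near the end points.

For (S2), let $\nabla b_0=0$, and let $\chi$ increase from $0$ to $1$ inside $\Lambda$. The solution $\Pi(0,\chi b_0)$ of (14) has its flow supported in $\Lambda$, and it has $b(\alpha)=0$ and $b(\beta)=b_0(\beta)$. Since $b_0(\beta)$ is arbitrary, (19) gives functions $\phi$ with $dh[\bar x]\phi=I$. After decreasing $\delta$ we have (S2).

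For (S3), solve $\nabla b=By$ with $b(\alpha)=0$. If $dh[x]y=0$, then $b(\beta)=0$ by (19), and so $b$ is supported in $\Lambda_\rho$. For moderate $x$ we have $A,B=O(1)$. Gronwall's inequality and differentiation of (14) then give $b=O(\theta)$. Now (15) is the required decomposition.

Proposition 3 therefore applies. By subdivision as in Subsection 4.5, every internal path of constant holonomy can be tracked by internal motions. Conversely, by (19) the holonomy is constant along internal motions, and hence along their limits.

The level sets of $h$ are locally connected by internal paths. Indeed, write $x=\bar x+u+\phi\lambda$ with $u\in\ker dh[\bar x]$. By the inverse function theorem, $(u,h(x))$ is a chart from a $C^q$ neighbourhood of $\bar x$ onto a product of balls. For two profiles in this neighbourhood with the same holonomy, each agreeing with $\bar x$ near the end points, linear interpolation of $u$ at fixed $h$ gives an internal path between them.

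Finally we free the boundary variables and allow any drift. Let $\gamma$ be a path that is smooth in $(t,z)$. Extend it smoothly to a slightly larger interval, which now serves as $\Omega$, and choose $\Lambda$ with $[\alpha,\beta]$ in its interior. Choose two cutoffs:

- $\chi$, supported in $\Lambda$ and equal to one on $[\alpha,\beta]$;
- $\psi$, supported in $\Lambda\setminus[\alpha,\beta]$ and equal to one on some interval.

Replace $V$ by $\chi V$ and $J$ by $[\,J\ \ \psi I\,]$. This does not change the system on $[\alpha,\beta]$.

By the construction above, the functions $\phi$ can be chosen with support where $\psi=1$. Every $y=O(\theta)$ splits as $(y-\phi\lambda)+\psi\phi\lambda$, with $dh[x](y-\phi\lambda)=0$ and $\lambda=O(\mu^q\theta)$. So the enlarged system satisfies (S) with $r=0$ and a larger $p$. Apply Proposition 3 to
$$
x_-=\gamma(t),\qquad x_+=\gamma(t)+\chi\,\big(\gamma(t+\tau)-\gamma(t)\big)
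$$
along a fine partition of $[0,T]$. Restricting to $[\alpha,\beta]$ and concatenating tracks $\gamma$. Summarizing:

**Theorem 8.** *Let the brackets of $J$ have constant finite corank $r$ on a convex set of jets $U$, and let $h$ be the holonomy (18) on $[\alpha,\beta]$.*

*(i) An internal path can be tracked by internal motions if and only if $h$ is constant along it. Thus two profiles are joined by an internal motion if and only if they are joined by an internal path of constant holonomy.*

*(ii) For some $q$, every profile $\bar x$ has a $C^q$ neighbourhood in $\bar x+C_c^\infty((\alpha,\beta),\mathbb R^m)$ in which two profiles are joined by an internal motion if and only if they have the same holonomy. There $h$ provides $r$ independent Casimirs, and every Casimir is a function of $h$.*

*(iii) If no conditions are imposed at $\alpha$ and $\beta$, then every smooth path can be tracked, for any drift $V\in\mathcal A^m$.*

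**Example 9.** For a constant coefficient pair $F,E$ with $E^{-1}F$ proper, (14) is the state equation of van der Schaft and Maschke (2021). One can take $\mathfrak g$ abelian and $L=e^{-Az}Bx$, so that
$$
h(x)=-\int_\alpha^\beta e^{-Az}Bx\,dz .
$$
For the Stokes–Dirac structure of a transmission line, its components are, up to sign, the total charge and the total flux.

**Example 10.** Consider the scalar skew-adjoint operator $J=D^3+2n(x)D+n(x)_z$, with a smooth function $n$.

For $n(x)=x$ this is the second Hamiltonian operator of the Korteweg–de Vries equation. Here $r=3$ and $\mathfrak g=\mathfrak{sl}_2(\mathbb R)$, and (17) holds for $f=J\ell$ with
$$
L=\begin{bmatrix}0&-1\\ x/2&0\end{bmatrix},\qquad
\tilde b=\begin{bmatrix}\ell_z/2&-\ell\\ (\ell_{zz}+x\ell)/2&-\ell_z/2\end{bmatrix}.
$$
So $h$ is the lifted transfer matrix of Hill's equation.

For general $n$, the expansion (2) of $[Ja,Jc]$ has the coefficient $P_3=2n''(x)x_z$. If $n''$ has no zeros, Proposition 1 shows that $J$ is bracket generating on $U=\{x_z>0\}$. By Theorem 4(ii), any two profiles with $x_z>0$ that agree near the end points are then joined by an internal motion. All three Casimirs have disappeared.

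## 6. Conclusions

The Lie brackets of a state-modulated differential operator Dirac structure determine its reachable sets exactly in two situations: when they generate the identity, in any spatial dimension, and when they have constant finite corank on an interval. In the second situation the spatial state equation for the boundary variables yields a Lie algebra and a holonomy, and locally this holonomy accounts for every Casimir.

The results do not cover singular jets, where the constant corank condition fails. Nor do they cover infinite corank, which occurs for instance when entropy is advected by a fluid. The inputs constructed are smooth in space but only integrable in time, and it remains open whether they can always be chosen smooth in time.
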